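# Forgetting to Remember: A Sharp $T/\log^2 T$ Threshold for Retention by Unlearning in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlearning is usually treated as a burden on continual learning (CL). We ask whether it can instead cure catastrophic forgetting. Suppose $T$ jointly realizable smooth convex tasks arrive in an adversarial order. How many can be kept, in that order, so that $\ell_2$-regularized CL ends with average loss at most $\epsilon$ on the kept tasks? For fixed $\epsilon$ and fixed regularization, we prove that the answer is $\Theta(T/\log^2T)$. A random deletion schedule that never looks at the data achieves this on every stream, in every dimension. Conversely, we construct least-squares streams in which *every* subsequence of $\omega(T/\log^2T)$ tasks is almost entirely forgotten. Well below the threshold, we show that the optimal risk when $n$ tasks must be kept is $\Theta(1/\log(T/n))$.

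## 1 Introduction

A continual learner fits tasks one after another and cannot return to earlier data. It can lose nearly everything it has learned, even when a single linear model fits all the tasks (Evron et al., 2022). Worst-case guarantees against such forgetting typically rely on randomizing the task order or on revisiting tasks (Swartworth et al., 2023; Levinstein et al., 2025; Schliserman & Koren, 2026). Neither is possible when a stream arrives once, in an order that the learner does not control.

Hu, Duan, and Zhang (2026) recently added a different operation to $\ell_2$-regularized CL. In their continual learning-unlearning (CLU) framework, tasks can be deleted. The target model is then the one trained on the remaining subsequence, and its risk is measured on the remaining tasks. They take the deleted set as given and study the tension between retaining knowledge and removing it.

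However, the deleted set also determines how much is forgotten. In the worst-case example of Evron et al. (2022), most tasks lie close to the first one, and a minority at the end does the damage. One might therefore expect that deleting some fraction of the tasks always repairs a stream. Appendix A reviews further related work. This paper addresses two questions:

*(i) Can unlearning alone, without reordering or replay, remove catastrophic forgetting from every realizable stream?*

*(ii) How many tasks can survive, and at what risk?*

Our contributions are the following.

- We give a data-independent deletion schedule that keeps $\Omega_\epsilon(T/\log^2T)$ tasks and has expected risk at most $\epsilon$ (Theorem 4.1). It rests on a new inequality that bounds the drift of a CL run by the progress of its random subsequences (Proposition 3.1).
- We prove a matching impossibility result (Theorem 5.1). Earlier constructions exhibit one forgotten sequence, whereas ours forces forgetting on all large subsequences at once. In particular, deleting the best possible 99% of the tasks may not help.
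- We determine how the threshold depends on the regularization weight (Corollary 5.2). For a fixed weight, we also find the optimal risk well below the threshold, up to a constant factor (Theorem 5.4).

## 2 Problem formulation for retention by unlearning

### 2.1 Learning on the retained tasks

A *stream* consists of an initial model $w_0\in\mathbb R^d$ and task losses $F_1,\dots,F_T:\mathbb R^d\to[0,\infty)$. For a weight $\lambda>0$, learning task $t$ replaces the model $x$ by

$$\Phi_t(x)=\arg\min_w\Big\{F_t(w)+\frac\lambda2\|w-x\|^2\Big\}.\tag{$\ell_2$-CL}$$

For a set $A$ of tasks, $x^A$ denotes the result of applying $\Phi_t$, $t\in A$, to $x$ in increasing order of $t$. If $S$ is the deleted set, we call $K=[T]\setminus S$ the *retained set* and write $w^K=(w_0)^K$. This is the perfect retraining model $w_T^{-S_{\le T}}$ of Hu et al. (2026).

### 2.2 Objectives and assumptions

**Assumption 2.1 (Smoothness and joint realizability).** Each $F_t$ is convex with an $M$-Lipschitz gradient. Some $w^*$ with $\|w_0-w^*\|\le r$ satisfies $F_t(w^*)=0$ for all $t$.

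All streams below satisfy this assumption, and their dimension is unrestricted. Joint realizability is standard for overparameterized models, and Appendix D.2 shows that approximate realizability would not suffice. As in Hu et al. (2026), the weight $\lambda$ enters through

$$\kappa:=\frac{M}{M+\lambda}.$$

**Definition 2.2 (Retained risk).** For nonempty $K\subseteq[T]$, let

$$\mathcal E(K):=\frac{2}{Mr^2}\cdot\frac1{|K|}\sum_{t\in K}F_t(w^K),$$

and let $\mathcal E(\emptyset)=0$.

This is the CL excess risk $\mathcal E_{\rm L}$ of Hu et al. (2026) in the absence of sampling error, rescaled to lie in $[0,1]$. A value near $1$ means total forgetting. For losses that are merely convex, their bound on this risk (their Theorem 3.1) grows linearly with $|K|$, however $K$ is chosen.

**Definition 2.3 (Retention capacity).** For $n\in[T]$, let

$$\mathcal E^*(T,\kappa,n):=\sup_{\text{streams}}\ \min_{|K|\ge n}\mathcal E(K).$$

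The *retention capacity* $N(T,\kappa,\epsilon)$ is the largest $n$ with $\mathcal E^*(T,\kappa,n)\le\epsilon$, or $0$ if there is none.

## 3 Preliminary Results on Model Drift in CL

The squared distance to $w^*$ never increases during training. We call its decrease *progress*, so the total progress is at most $r^2$. Small progress does not imply small movement: $n$ projections onto a slowly turning line rotate a unit vector by a right angle while making only $O(1/n)$ progress. The next result shows that such movement is always exposed by deleting tasks at some rate.

Fix a set of tasks $I$ and a model $x$ with $\|x-w^*\|\le r$. Let $I_p$ keep each element of $I$ independently with probability $p$. Define the drift and the expected progress by

$$D:=\max_t\|x^{I\cap[t]}-x\|,\qquad \Delta(p):=\|x-w^*\|^2-\mathbb E\|x^{I_p}-w^*\|^2 .$$

**Proposition 3.1.** *For every integer $m\ge1$,*

$$D\le\sum_{i=1}^m\sqrt{\Delta(2^{-i})}+r\sqrt{2^{-m}\kappa|I|}.\tag{1}$$

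The proof is in Appendix C. Take $m$ of order $\log(\kappa T)$. If a window of tasks moves the model by a constant fraction of $r$, then one of its thinned versions makes progress of order $r^2/\log^2(\kappa T)$. The total progress allows only $O(\log^2(\kappa T))$ such windows.

## 4 Data-independent CLU

Alg. 1 passes through a random number of thinned windows and then keeps one window in full. Tasks kept from the thinned windows may be forgotten, yet they count toward the risk. The windows therefore grow, so that the last one outweighs everything kept before it. High sampling rates are used rarely, which limits this growth.

For a target $\epsilon\in(0,1)$, set

$$h=\lceil\log_2(68/\epsilon)\rceil,\qquad a=2^h,\qquad m=\lceil\log_2(\kappa T)\rceil+h,\qquad B=am^2,$$

$$\pi_i=\Big(m+\frac{m^2}{h}\min\{1,2^{(h-i)/2}\}\Big)^{-1},\qquad i\in[m].$$

Since $\pi_i\le1/m$, these numbers sum to at most $1$.

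> **Algorithm 1** Multiscale deletion schedule
>
> 1. Set $K\gets\emptyset$ and $n_1\gets\lfloor e^{-3ah^3}T/B\rfloor$. Draw $\tau$ uniformly from $[B]$.
>
> **Stage I. Thinning.** For $b=1,\dots,\tau-1$:
>
> 2. Let $I_b$ be the next $n_b$ indices.
> 3. Draw $p_b=2^{-i}$ with probability $\pi_i$, and $p_b=0$ with the remaining probability.
> 4. Add each index of $I_b$ to $K$ independently with probability $p_b$.
> 5. Set $n_{b+1}\gets n_1+a|K|$.
>
> **Stage II. Retention.**
>
> 6. Let $I_\tau$ be the next $n_\tau$ indices, and add all of them to $K$.
> 7. If $I_\tau\not\subseteq[T]$, set $K\gets[T]$.
> 8. **Output** $K$. All other tasks are deleted.

**Theorem 4.1.** *Let $\Lambda:=8ah^3=O(\epsilon^{-1}\ln^3(2/\epsilon))$, and suppose $\kappa T\ge e^\Lambda$. The output of Alg. 1 always satisfies*

$$|K|\ge e^{-\Lambda}\frac{T}{\ln^2(\kappa T)},$$

*and $\mathbb E[\mathcal E(K)]\le\epsilon$ for every fixed stream.*

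The proof is in Appendix D.1. The schedule depends only on $(T,\kappa,\epsilon)$, so it can be drawn before training, and each deleted task can be skipped on arrival. Unlearning is then exact and needs neither noise nor stored Hessians. Hence the bound applies to the whole post-unlearning excess risk of Hu et al. (2026).

## 5 Limits of CLU and the Optimal Retention Rate

### 5.1 A stream that no large subsequence escapes

We now allow the retained set to be chosen with full knowledge of the stream.

**Theorem 5.1.** *Let $\kappa T\ge3$ and $\theta\in(0,1]$. There is a stream of least-squares tasks in which every nonempty $K\subseteq[T]$ satisfies*

$$\mathcal E(K)\ge1-8\theta^2-\frac{52}{\theta^2}\cdot\frac{T}{|K|\ln^2(\kappa T)}.\tag{2}$$

The proof is in Appendix E.1. The model is a tensor product of planar unit vectors, one for each time step. A task leaves the past factors free and prescribes the present and future ones, with angles that follow a logarithmic profile. Shifting this profile is cheap, so no subsequence makes much progress. Yet each retained task freezes its own factor at an angle that conflicts with most earlier tasks.

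The bound extends to approximate unlearning. By Lemma C.1(c), a model within distance $\gamma$ of $w^K$ has risk at least $\mathcal E(K)-2\gamma/r$. By convexity, adding centered noise cannot lower its expected risk.

**Corollary 5.2.** *For fixed $\kappa$ and $T\to\infty$,*

$$\mathcal E^*(T,\kappa,n)\to\begin{cases}0&\text{if }n=o(T/\ln^2T),\\ 1&\text{if }n=\omega(T/\ln^2T).\end{cases}$$

*Moreover, whenever $\epsilon\le1/2$ and $\kappa T\ge e^\Lambda$,*

$$e^{-\Lambda}\frac{T}{\ln^2(\kappa T)}\ \le\ N(T,\kappa,\epsilon)\ \le\ 14000\cdot2^{-\kappa/(256\epsilon)}\frac{T}{\ln^2(\kappa T)}.\tag{3}$$

The proof is in Appendix E.2. For fixed $\kappa$, the exponential dependence on $1/\epsilon$ in Theorem 4.1 is therefore necessary.

Regularization helps only through the logarithm in (3). To guarantee that a constant fraction of the tasks can be kept, one needs $\lambda=\Omega(MT)$. For randomly ordered regression tasks, by contrast, a weight of order $M\ln T$ gives vanishing loss with no deletions (Levinstein et al., 2025).

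The stream in Theorem 5.1 has exponential dimension. For general convex losses, polynomial dimension suffices, as we prove in Appendix E.3.

**Proposition 5.3.** *Let $\zeta\in(0,1)$. Under the hypotheses of Theorem 5.1, there is a stream in dimension $O(T^5/\zeta^4)$ for which (2) holds with its right side reduced by $\zeta$.*

### 5.2 Optimal risk below the threshold

For fixed $\kappa$, the two exponents in (3) differ by a factor of order $\ln^3(2/\epsilon)$. Away from the threshold, a second construction removes this factor.

**Theorem 5.4.** *There is an absolute constant $C$ with the following property. Let $n\in[T]$ and $\ell:=\log_2(T/n)$. If $T\ge C$, $\ell\ge C(\ln\ln T)^2$ and $\kappa n\ge\ell$, then*

$$\frac{\kappa}{256\,\ell}\le\mathcal E^*(T,\kappa,n)\le\frac{C}{\ell}.$$

The proof is in Appendix E.4. For fixed $\kappa$, it shows that keeping $T^{0.99}$ tasks and keeping $T^{0.01}$ tasks both have optimal risk $\Theta(1/\log T)$.

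## 6 Conclusion

Deleting tasks can remove catastrophic forgetting from every realizable smooth convex stream. In the worst case, the number of tasks that can survive has order $T/\log^2T$, and knowing the data does not improve this order.

Two questions remain open. One is the exact dependence of the exponent in (3) on $\epsilon$ and $\kappa$. The other is whether least-squares streams of polynomial dimension have the same threshold.

## Impact Statement

This work is theoretical and reports no experiments. The constants in Alg. 1 are too large for practical use, and its guarantee covers only the average loss of the retained tasks.

## A Related works

The retraining model and its risk on the retained tasks come from Hu et al. (2026). To our knowledge, the minimum of this risk over deleted sets has not been studied.

The closest lower bound is Theorem 7 of Evron et al. (2022), which gives one sequence with forgetting $1-O(1/\sqrt T)$ for unregularized regression. Evron et al. (2023) give a related example for classification. Theorem 5.1 reuses their device of slowly turning solution sets, known in physics through the Zeno effect (Misra & Sudarshan, 1977). Upper bounds are known for cyclic orders (Evron et al., 2022; Swartworth et al., 2023) and random orders (Evron et al., 2025; Levinstein et al., 2025; Schliserman & Koren, 2026). They do not apply to a subsequence of an adversarial order.

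Selective prediction (Drucker, 2013; Qiao & Valiant, 2019) has a similar flavor. By choosing a window, one can predict the mean of an arbitrary bounded sequence with optimal squared error $\Theta(1/\log T)$. From that work we borrow the random choice of window and the idea of spreading a hard instance across scales. In our problem, the kept tasks also move the model that is evaluated, and this feedback produces the threshold $T/\log^2T$.

The dyadic chaining and the logarithmic profile are modeled on the Rademacher–Menshov theorem for orthogonal series and on its sharpness example (Rademacher, 1922; Menshov, 1923). Our coupling of two runs follows stability analyses of SGD (Hardt et al., 2016; Lei & Ying, 2020) and resembles the comparison of step sizes by Crandall and Liggett (1971). The penalized minimization in Appendix E.4 follows the idea of Ekeland (1974).

## B Notation and Conventions

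We write $[t]=\{1,\dots,t\}$ and $y_+=\max\{y,0\}$. Constants in $O(\cdot)$ are absolute. When a proof uses indices $t>T$, we set $F_t=0$, so that $\Phi_t$ is the identity.

Translating and rescaling, with $\lambda$ replaced by $\lambda/M$, changes neither $\kappa$ nor $\mathcal E$. We therefore assume

$$w^*=0,\qquad M=r=1,\qquad\kappa=\frac1{1+\lambda}.$$

Define the rescaled Moreau envelope

$$g_t(x):=\min_w\Big\{\frac2\lambda F_t(w)+\|w-x\|^2\Big\}.$$

We use three standard facts (Bauschke & Combettes, 2017).

- The map $\Phi_t$ is nonexpansive.
- The function $g_t$ is convex, with gradient $2(x-\Phi_t(x))$.
- If $\mathcal C$ is a nonempty closed convex set with nearest-point map $P_{\mathcal C}$, then $\frac12\operatorname{dist}(\cdot,\mathcal C)^2$ is convex with a $1$-Lipschitz gradient. Its update is

$$x\mapsto(1-\kappa)x+\kappa P_{\mathcal C}(x).\tag{4}$$

## C Missing details from Section 3

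**Proof of Proposition 3.1.** We use Lemma C.1 below. Draw independent uniform labels $\xi_t\in(0,1]$ for $t\in I$, and couple all rates by setting $I_p=\{t\in I:\xi_t\le p\}$. Write $x^p_t=x^{I_p\cap[t]}$.

Let $0\le q<p\le1$. If both runs learn task $s$, or both skip it, their distance does not increase. With probability $p-q$, independently of the past, only the run at rate $p$ learns it. Lemma C.1(b) then gives, for every $t$,

$$\mathbb E\|x_t^p-x_t^q\|^2\le(p-q)\sum_{s\in I}\mathbb E\,g_s(x^q_{s-1}).\tag{5}$$

Summing Lemma C.1(a) along the run at rate $q$ gives

$$q\sum_{s\in I}\mathbb E\,g_s(x^q_{s-1})\le\Delta(q).$$

For $p=2q$, the left side of (5) is thus at most $\Delta(q)$. For $q=0$, it is at most $p\kappa|I|$ by Lemma C.1(c).

The endpoints $x_t^1=x^{I\cap[t]}$ and $x_t^0=x$ are deterministic. The triangle inequality in $L^2$ along the rates $1,\frac12,\dots,2^{-m},0$ proves (1). ∎

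**Lemma C.1.** *For all $t,x,y$:*

*(a) $\|\Phi_t(x)\|^2\le\|x\|^2-g_t(x)$.*

*(b) $\|\Phi_t(x)-y\|^2\le\|x-y\|^2+g_t(y)$.*

*(c) The function $\sqrt{2F_t}$ is $1$-Lipschitz, and $2\kappa F_t(x)\le g_t(x)\le\kappa\|x\|^2$.*

*In particular, $\|w^K\|\le1$ and $2F_t(w^K)\le1$ for every $K$.*

*Proof.* Put $v=x-\Phi_t(x)$.

(a) The objective defining $g_t(x)$ is $2$-strongly convex and is minimized at $\Phi_t(x)$. Its value at $w=0$ is $\|x\|^2$, which is therefore at least $g_t(x)+\|\Phi_t(x)\|^2$.

(b) By convexity of $g_t$,

$$\|\Phi_t(x)-y\|^2=\|x-y\|^2+\langle2v,y-x\rangle+\|v\|^2\le\|x-y\|^2+g_t(y)-g_t(x)+\|v\|^2.$$

Since $F_t\ge0$, we have $\|v\|^2\le g_t(x)$.

(c) Smoothness gives $0\le F_t(x-\nabla F_t(x))\le F_t(x)-\frac12\|\nabla F_t(x)\|^2$. Using smoothness again,

$$2F_t(y)\le2F_t(x)+2\|\nabla F_t(x)\|\,\|y-x\|+\|y-x\|^2\le\big(\sqrt{2F_t(x)}+\|y-x\|\big)^2.$$

This is the Lipschitz property. Together with Cauchy–Schwarz, it yields

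$$\sqrt{2F_t(x)}\le\sqrt{2F_t(\Phi_t(x))}+\|v\|\le\sqrt{(\lambda+1)g_t(x)}.$$

It also yields $2F_t(w)\le\|w\|^2$. Choosing $w=(1-\kappa)x$ in the definition of $g_t$ then gives $g_t(x)\le\kappa\|x\|^2$. ∎

## D Missing details from Section 4

### D.1 Proof of Theorem 4.1

*Size.* Note that $h\ge7$. The hypothesis $\kappa T\ge e^{8ah^3}$ implies $m\le2\ln(\kappa T)$ and $m^2\le\sqrt{\kappa T}$. Hence

$$\kappa\cdot\frac{e^{-3ah^3}T}{B}\ge\frac{e^{ah^3}}{a}\ge2a.$$

Rounding down loses at most a factor of two, so

$$\kappa n_1\ge a,\qquad|K|\ge n_1\ge\frac{e^{-3ah^3}T}{8a\ln^2(\kappa T)}\ge\frac{e^{-\Lambda}T}{\ln^2(\kappa T)}.$$

For the rest of the proof, run Stage I on all $B$ windows and draw $\tau$ independently. This does not change the distribution of the output.

*The windows fit.* Given the past and $p_b=2^{-i}$, the ratio $n_{b+1}/n_b$ has mean $1+2^{h-i}$. Jensen's inequality and the bound $e^y\le1+2y$ on $[0,1]$ give

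$$\mathbb E\big[(n_{b+1}/n_b)^{1/h}\mid\text{past}\big]\le1+\frac2h\sum_{i=1}^m\pi_i\ln(1+2^{h-i}).$$

Since $\pi_i\le hm^{-2}\max\{1,2^{(i-h)/2}\}$, splitting the sum at $i=h$ gives

$$B\sum_{i=1}^m\pi_i\ln(1+2^{h-i})\le ah\Big(h^2\ln2+\sum_{j\ge1}2^{-j/2}\Big)\le ah^3.$$

Therefore $\mathbb E[(n_B/n_1)^{1/h}]\le e^{2ah^2}$. By Markov's inequality, $n_B\le e^{3ah^3}n_1$ except with probability at most $e^{-ah^2}\le1/a$. When this holds, the windows have total length at most $Bn_B\le T$. So line 7 changes $K$ with probability at most $1/a$.

*The last window has small drift.* Let $y_b$ be the model trained on the tasks kept before window $b$. Let $D_b$ and $\Delta_b$ be the quantities of Section 3 for the start $y_b$ and the set $I_b\cap[T]$. Given the past, the expected progress in window $b$ is $\sum_i\pi_i\Delta_b(2^{-i})$. Telescoping gives

$$\sum_{b=1}^B\mathbb E\sum_{i=1}^m\pi_i\Delta_b(2^{-i})\le1.$$

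We also have $\sum_i1/\pi_i\le m^2+m^2(h+3)/h\le3m^2$ and $2^{-m}\kappa T\le1/a$. Proposition 3.1 and Cauchy–Schwarz now give

$$D_b^2\le6m^2\sum_{i=1}^m\pi_i\Delta_b(2^{-i})+\frac2a.$$

Averaging over $b$ yields $\mathbb E[D_\tau^2]\le6m^2/B+2/a=8/a$.

*Risk.* If $I_\tau\subseteq[T]$, apply Lemma D.1 below with $K'=I_\tau$. Line 5 gives $|K\setminus I_\tau|\le|K|/a$. Any two models visited during $I_\tau$ are within distance $2D_\tau$. Hence

$$\mathcal E(K)\le\frac1a+\frac2a+8D_\tau^2.$$

In the remaining case, $\mathcal E(K)\le1$. Altogether, $\mathbb E[\mathcal E(K)]\le(3+64+1)/a\le\epsilon$. ∎

**Lemma D.1.** *For nonempty $K$ and any $K'\subseteq K$,*

$$\mathcal E(K)\le\frac{|K\setminus K'|}{|K|}+\frac2{\kappa|K|}+\frac2{|K|}\sum_{t\in K'}\big\|w^K-w^{K\cap[t-1]}\big\|^2.$$

*Proof.* Write $x_{t-1}=w^{K\cap[t-1]}$. For $t\in K\setminus K'$, use $2F_t(w^K)\le1$. For $t\in K'$, Lemma C.1(c) gives

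$$2F_t(w^K)\le\frac2\kappa g_t(x_{t-1})+2\|w^K-x_{t-1}\|^2.$$

Finally, $\sum_{t\in K}g_t(x_{t-1})\le1$ by Lemma C.1(a). ∎

### D.2 Why exact realizability is needed

In $\mathbb R^T$, start from the origin and let

$$2F_t(x)=(x_t-\sqrt\zeta)^2+\sum_{s>t}x_s^2.$$

The origin has loss $\zeta/2$ on every task. Training on $K$ puts the value $\kappa\sqrt\zeta$ in each coordinate of $K$, so the average of $2F_t(w^K)$ over $K$ is at least $\kappa^2\zeta(|K|-1)/2$.

Take $\zeta=T^{-1/2}$ and fix $\kappa$. Then one model has vanishing loss on all tasks, yet every subsequence of at least $\sqrt T$ tasks ends with loss bounded away from zero.

## E Missing details from Section 5

### E.1 Proof of Theorem 5.1

*Construction.* Let $U=\lceil\kappa T\rceil$ and $Q=\lceil1/\kappa\rceil$. For $0\le j<U$, put

$$\phi_j=\frac{\theta\ln(j+1)}{\sqrt U}\in[0,1],\qquad v_j=(\cos\phi_j,\sin\phi_j)^\top.$$

In $(\mathbb R^2)^{\otimes U}$, define a unit vector and orthogonal projections by

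$$w_0=\bigotimes_{s=1}^Uv_{s-1},\qquad\Pi_u=\mathrm{Id}^{\otimes(u-1)}\otimes\bigotimes_{s=u}^Uv_{s-u}v_{s-u}^\top,\quad u\in[U].$$

Task $t$ belongs to block $u=\lceil t/Q\rceil\le U$ and has loss $F_t(w)=\frac12\|w-\Pi_uw\|^2$. Assumption 2.1 holds with $w^*=0$.

Fix $K$, and let $k_u$ be the number of its tasks in block $u$. By (4), these tasks together apply the map

$$\bar\Pi_u=(1-p_u)\mathrm{Id}+p_u\Pi_u,\qquad p_u=1-(1-\kappa)^{k_u}.$$

Since $\kappa k_u\le\kappa Q\le2$, we have $p_u\ge1-e^{-\kappa k_u}\ge\kappa k_u/3$.

Let $A\subseteq[U]$ contain each $u$ independently with probability $p_u$. Set $z_0=w_0$. Let $z_u=\Pi_uz_{u-1}$ if $u\in A$, and $z_u=z_{u-1}$ otherwise. By linearity and independence, $w^K=\mathbb E[z_U]$.

*No subsequence makes much progress.* Let $u<u'$ be consecutive elements of $A\cup\{1\}$. For each $s\ge u'$, applying $\Pi_{u'}$ replaces the factor $v_{s-u}$ by $v_{s-u'}$ and multiplies the state by $\cos(\phi_{s-u}-\phi_{s-u'})$. Thus

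$$z_U=c_A\bigotimes_{s=1}^Uv_{s-\bar s},\qquad\bar s:=\max\big((A\cup\{1\})\cap[s]\big),\tag{6}$$

where $c_A\in[0,1]$ is the product of all these cosines. For one consecutive pair,

$$\sum_{s\ge u'}(\phi_{s-u}-\phi_{s-u'})^2\le\frac{\theta^2}U\sum_{j\ge1}\ln^2\Big(1+\frac{u'-u}j\Big)\le\frac{\theta^2(u'-u)}U\int_0^\infty\ln^2\Big(1+\frac1y\Big)dy.$$

The integral equals $\pi^2/3<4$, and the gaps $u'-u$ sum to less than $U$. Since $\prod_i\cos^2\alpha_i\ge1-\sum_i\alpha_i^2$, every outcome satisfies

$$\|z_U\|^2\ge1-4\theta^2.$$

To pass to the mean, write

$$z_u=\bar\Pi_uz_{u-1}-(\mathbf 1_{u\in A}-p_u)(\mathrm{Id}-\Pi_u)z_{u-1}.$$

The last term has conditional mean zero, and $\bar\Pi_u$ is a contraction. With $\operatorname{Var}z:=\mathbb E\|z-\mathbb Ez\|^2$, it follows that

$$\operatorname{Var}z_u-\operatorname{Var}z_{u-1}\le p_u\mathbb E\|(\mathrm{Id}-\Pi_u)z_{u-1}\|^2=\mathbb E\|z_{u-1}\|^2-\mathbb E\|z_u\|^2.$$

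Summing gives $\operatorname{Var}z_U\le4\theta^2$. Hence

$$\|w^K\|^2=\mathbb E\|z_U\|^2-\operatorname{Var}z_U\ge1-8\theta^2.\tag{7}$$

*Few tasks are remembered.* By (6),

$$\|\Pi_uz_U\|\le\prod_{s\ge u}\cos(\phi_{s-u}-\phi_{s-\bar s}).$$

If $s\in A$ and $s\ge u+\sqrt U$, then $\bar s=s$ and $\phi_{s-u}\ge\theta\ln U/(2\sqrt U)$. Since $\cos\alpha\le1-\alpha^2/3$ on $[0,1]$, the factor for this $s$ is at most $1-\beta$, where

$$\beta:=\frac{\theta^2\ln^2U}{12U}.$$

Independence now gives

$$\|\Pi_uw^K\|\le\mathbb E\|\Pi_uz_U\|\le\prod_{s\ge u+\sqrt U}(1-\beta p_s)\le\exp\Big(-\frac{\beta\kappa}3\sum_{s\ge u+\sqrt U}k_s\Big).$$

Suppose $t\in K$ lies in block $u$ and is followed by exactly $j$ retained tasks. At most $R:=Q\lceil\sqrt U\rceil$ of them lie in blocks $s<u+\sqrt U$. Each value of $j$ occurs for at most one $t$, so

$$\sum_{t\in K}\|\Pi_{\lceil t/Q\rceil}w^K\|^2\le\sum_{j\ge0}e^{-2\beta\kappa(j-R)_+/3}\le R+1+\frac3{2\beta\kappa}.\tag{8}$$

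Using $\kappa T\le U\le2\kappa T$, $Q\le2/\kappa$, and $\ln^2y\le16e^{-2}\sqrt y$ for $y\ge1$, we obtain

$$R+1\le\frac{7T}{\sqrt{\kappa T}}\le\frac{16T}{\ln^2(\kappa T)},\qquad\frac3{2\beta\kappa}\le\frac{36T}{\theta^2\ln^2(\kappa T)}.$$

Finally, $2F_t(w^K)=\|w^K\|^2-\|\Pi_{\lceil t/Q\rceil}w^K\|^2$. Averaging over $t\in K$ and applying (7) and (8) proves (2). ∎

### E.2 Proof of Corollary 5.2

Theorem 4.1 gives the lower bound in (3), and hence the first limit. Theorem 5.1 gives the second limit by letting $T\to\infty$ and then $\theta\to0$.

For the upper bound in (3), we combine least-squares streams. Given weights $\omega_j\ge0$ that sum to $1$, take the orthogonal direct sum of the parameter spaces, add the losses, and start from $\bigoplus_j\sqrt{\omega_j}\,w_0^{(j)}$. Assumption 2.1 is preserved. Since the updates are linear, the combined risk is $\sum_j\omega_j\mathcal E_j(K)$.

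Let $N_0=7000\,T/\ln^2(\kappa T)$. With $\theta^2=1/32$, Theorem 5.1 gives a stream with $\mathcal E(K)>1/2$ whenever $|K|\ge N_0$. Let $J=\lceil\kappa/(256\epsilon)\rceil-1$. If $J=0$, this stream shows that $N<N_0$.

If $J\ge1$, then $\epsilon<1/256$. Give that stream weight $1/2$. For each $j\in[J]$, give weight $1/(2J)$ to the stream of Lemma E.1 below with $\nu=2^{-j}N_0$. The lemma applies because

$$\kappa N_0\ge2\sqrt{\kappa T}\ge2e^{\Lambda/2}\ge2^{J+1}.$$

Every $K$ with $|K|\ge2^{-J}N_0$ now has risk at least $\min\{1/4,\kappa/(256J)\}>\epsilon$.

In both cases, $N<2^{-J}N_0\le2\cdot2^{-\kappa/(256\epsilon)}N_0$. ∎

**Lemma E.1.** *For every real $\nu\ge2/\kappa$, there is a least-squares stream in $\mathbb R^{T+1}$ with $\mathcal E(K)\ge\kappa/128$ whenever $\nu\le|K|\le2\nu$.*

*Proof.* Let $e_0,\dots,e_T$ be an orthonormal basis, let $w_0=e_0$, and put $\sigma=1/(4\kappa\nu)\le1/8$. Let $F_t$ be half the squared distance to

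$$\operatorname{span}\{e_1,\dots,e_{t-1},\ \sqrt{1-\sigma}\,e_0+\sqrt\sigma\,e_t\}.$$

By (4), $\Phi_t$ fixes $e_1,\dots,e_{t-1}$, and

$$\Phi_t(e_0)=(1-\kappa\sigma)e_0+\kappa\sqrt{\sigma(1-\sigma)}\,e_t.$$

Write $K=\{t_1<\dots<t_n\}$. The coefficient of $e_{t_l}$ in $w^K$ is $\kappa\sqrt{\sigma(1-\sigma)}(1-\kappa\sigma)^{l-1}$. Since $\kappa\sigma n\le1/2$, its square is at least $\kappa^2\sigma/8$.

For $l>j$, the vector $e_{t_l}$ is orthogonal to the solution space of task $t_j$. As $n\ge\nu\ge2$,

$$\mathcal E(K)\ge\frac{n-1}2\cdot\frac{\kappa^2\sigma}8\ge\frac{n\kappa^2\sigma}{32}\ge\frac\kappa{128}.\qquad∎$$

### E.3 Proof of Proposition 5.3

Take the stream of Theorem 5.1, and write $P_t$ for the projection of task $t$. Let

$$X=\{0\}\cup\{w^A,\ P_tw^A:\ A\subseteq[T],\ t\in[T]\},\qquad\xi=\Big(\frac{\zeta}{8T}\Big)^2.$$

The Johnson–Lindenstrauss (1984) lemma provides a linear map $G$ into a space of dimension $O(\xi^{-2}\ln|X|)=O(T^5/\zeta^4)$ such that

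$$(1-\xi)\|x-y\|^2\le\|Gx-Gy\|^2\le\|x-y\|^2\qquad\text{for all }x,y\in X.$$

Let $\mathcal C_t$ be the convex hull of $0$ and all the points $GP_tw^A$. The new stream starts from $Gw_0$ and has losses $\frac12\operatorname{dist}(\cdot,\mathcal C_t)^2$. It satisfies Assumption 2.1.

Fix $x=w^A$ and $y=P_tx$. Let $c$ be $0$ or any point $P_tw^{A'}$. Then $\|x-c\|^2=\|x-y\|^2+\|c-y\|^2\le4$, so

$$2\langle Gx-Gy,Gc-Gy\rangle=\|Gx-Gy\|^2+\|Gc-Gy\|^2-\|Gx-Gc\|^2\le4\xi.$$

By convexity, $\langle Gx-Gy,z-Gy\rangle\le2\xi$ for $z=P_{\mathcal C_t}(Gx)$. Adding the projection inequality $\langle z-Gx,z-Gy\rangle\le0$ gives

$$\|P_{\mathcal C_t}(Gx)-GP_tx\|\le\sqrt{2\xi}.\tag{9}$$

By (4), (9) and nonexpansiveness, the new final model $\hat w^K$ is within $T\sqrt{2\xi}$ of $Gw^K$. Applying (9) once more,

$$\operatorname{dist}(\hat w^K,\mathcal C_t)\ge\|Gw^K-GP_tw^K\|-(T+1)\sqrt{2\xi}\ge\|w^K-P_tw^K\|-4T\sqrt\xi.$$

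Since $\|w^K-P_tw^K\|\le1$, each squared distance falls by at most $8T\sqrt\xi=\zeta$. ∎

### E.4 Proof of Theorem 5.4

For the lower bound, combine with equal weights the $\lceil\ell\rceil\le2\ell$ streams of Lemma E.1 with $\nu=2^jn$, $0\le j<\lceil\ell\rceil$. Every size in $[n,T]$ is covered by one of them.

For the upper bound, fix a stream and set

$$\epsilon=\frac2\ell,\qquad m=\lceil2\log_2T\rceil,\qquad k=2\lceil\log_2m\rceil,\qquad W_j=\frac T{m^{3(j+1)}}\quad(0\le j\le k).$$

Then $\epsilon\ge1/m$. For a large enough $C$, the hypotheses give $k+3(k+1)\log_2m\le\ell/2$, which is equivalent to

$$n2^{k+1/\epsilon}\le W_k.\tag{10}$$

*A chain of retained sets.* An *extension* of a set $K$ adds finitely many indices larger than $\max K$, possibly none. Write $V(K)=\|w^K\|^2$, and define

$$\Psi_j(K)=V(K)+\epsilon_j\log_2|K|+\frac{\max K}{W_j},\qquad\epsilon_0=\epsilon,\quad\epsilon_j=2\epsilon\ \ (j\ge1).$$

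Let $K_0$ minimize $\Psi_0$ over the extensions of $[n]$. For $j=1,\dots,k$, form $K_{j-1}^+$ by appending the next $|K_{j-1}|$ consecutive indices to $K_{j-1}$. Let $K_j$ minimize $\Psi_j$ over the extensions of $K_{j-1}^+$. The term $\max K/W_j$ ensures that these minimizers exist.

Put $\gamma_j=\log_2(|K_j|/|K_{j-1}|)\ge1$. Comparing each minimizer with the set it extends, and using $V(K_{j-1}^+)\le V(K_{j-1})$, gives

$$\epsilon\log_2\frac{|K_0|}n+\frac{\max K_0-n}{W_0}\le1-V(K_0),\tag{11}$$

$$2\epsilon(\gamma_j-1)+\frac{\max K_j-\max K_{j-1}^+}{W_j}\le V(K_{j-1})-V(K_j).\tag{12}$$

Summing these inequalities and using (10) yields $|K_k|\le n2^{k+1/\epsilon}\le W_k$. Their right sides are at most $1$, so they also give

$$\max K_0\le2W_0,\qquad\max K_j-\max K_{j-1}\le2W_j.\tag{13}$$

In particular, $\max K_k\le4W_0\le T$, so the whole chain lies in $[T]$.

*The chain grows slowly on average.* The set $K_k$ extends $[n]$, so $\Psi_0(K_0)\le\Psi_0(K_k)$. Together with (12) and (13), this gives

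$$2\epsilon\sum_{j=1}^k(\gamma_j-1)\le V(K_0)-V(K_k)\le\epsilon\sum_{j=1}^k\gamma_j+\frac4{m^3}.$$

Thus $\sum_j\gamma_j\le3k$, and consequently

$$\sum_{j=1}^k\sum_{l=1}^j2^{-(j-l)/4}\gamma_l\le\frac{3k}{1-2^{-1/4}}<19k.$$

By averaging, we can fix $j\in(k/2,k]$ such that

$$\gamma_l\le38\cdot2^{(j-l)/4}\qquad\text{for all }1\le l\le j.\tag{14}$$

*Drift.* Let $D_l$ and $\Delta_l$ be the quantities of Section 3 for the start $w^{K_{l-1}}$ and the set $I_l=K_l\setminus K_{l-1}$. For every $A\subseteq I_l$, the set $K_{l-1}\cup A$ is a competitor in the minimization that defines $K_{l-1}$. By (13),

$$V(K_{l-1})-V(K_{l-1}\cup A)\le2\epsilon\log_2\Big(1+\frac{|A|}{|K_{l-1}|}\Big)+\frac2{m^3}.$$

Jensen's inequality gives $\Delta_l(2^{-i})\le2\epsilon\log_2(1+2^{\gamma_l-i})+2/m^3$. Proposition 3.1 then yields

$$D_l\le\sqrt{2\epsilon}\sum_{i=1}^m\sqrt{\log_2(1+2^{\gamma_l-i})}+\sqrt{\frac2m}+\frac1{\sqrt T}=O\big(\sqrt\epsilon\,\gamma_l^{3/2}\big).$$

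For the last step, each summand with $i\le\gamma_l$ is at most $\sqrt{\gamma_l}$, and the remaining summands decay geometrically.

*Risk.* By (14), every $t\in I_l$ with $l\le j$ satisfies

$$\big\|w^{K_j}-w^{K_j\cap[t-1]}\big\|\le2(D_l+\dots+D_j)=O\big(\sqrt\epsilon\,2^{3(j-l)/8}\big).$$

Moreover, $|I_l|/|K_j|\le2^{-(j-l)}$ and $|K_0|/|K_j|\le2^{-j}\le1/m\le\epsilon$. Lemma D.1 with $K'=K_j\setminus K_0$ gives

$$\mathcal E(K_j)\le\epsilon+\frac2{\kappa n}+O(\epsilon)\sum_{l=1}^j2^{-(j-l)/4}=O(1/\ell),$$

where we used $\kappa n\ge\ell$. Since $|K_j|\ge n$, the upper bound follows. ∎
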